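\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Buy}{\mathsf{B}}
\newcommand{\Sell}{\mathsf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\title{\bfseries Spontaneous Formation of Support and Resistance Levels
under Limit-Order Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

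\begin{document}
\maketitle

\begin{abstract}
We study a market with no distinguished price. A geometric Brownian motion is
pushed by the permanently replenished limit orders of a continuum of
optimising traders, who pay proportional costs and discount at rates above
the background drift. For every distribution of costs and discount rates,
every equilibrium with trade and a locally finite order book has skew points.
If the traders' types lie in a compact set, both support and resistance are
present, and adaptive learning from any localised perturbation of the drift
either dies out or builds both. For a common discount rate and small
comparable costs with a density bounded below, iterated best response from a
generic smooth localised perturbation converges to an equilibrium that is
exactly a geometric multi-skew Brownian motion. The distance from each support
to its resistance is then explicit and does not depend on the perturbation.
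\end{abstract}

\section{Introduction}
\label{sec:intro}

Support and resistance levels are often called a self-fulfilling prophecy:
orders gather at a price because the price is expected to turn there, and it
turns because the orders have gathered. The second half of this circle is well
documented. Osler \cite{Osler} traces reversals of exchange rates to clusters
of take-profit orders, and Kavajecz and Odders-White \cite{KOW} find that
technical levels coincide with peaks of depth in the limit order book. The
first half is harder to explain. Traders differ in their costs and their
patience, so one expects them to choose different prices. Orders spread over
an interval should then produce an ordinary drift, with no level at all.

Continuous-time treatments of support and resistance start from given levels.
They are hidden targets in De Angelis and Peskir \cite{DP}, and they govern a
change of regime in Maeda and Jacka \cite{MJ} and Henderson et al.\ \cite{HJL}.
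Maeda \cite{M1} represents them as the skew points of a geometric multi-skew
Brownian motion, building on the stopping theory of Alvarez and Salminen
\cite{AS}. He proves that a holder's selling threshold sits exactly on the
resistance for a whole range of parameters, and in \cite{M2} that purchases
are made only at supports.

In \cite{M1} this pinning is an obstacle to identification, because many
parameter values give the same rule. Read across a population, the same fact
says that many different traders choose the same price, which is what is
needed to produce a skew point in the first place. This observation is the
starting point of the present paper. We remove the levels from the model, let
the drift be generated by the traders' own optimal orders, and ask which price
processes can result. There are three main answers.

\begin{enumerate}
\item \emph{Levels are unavoidable.} Whatever the distribution of costs and
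discount rates, an equilibrium with trade and a locally finite book has skew
points (Theorem~\ref{thm:sum}). If the types lie in a compact set, it has both
a support and a resistance (Theorem~\ref{thm:both}).

\item \emph{Learning builds them.} For types in a compact set, adaptive
learning from any localised perturbation of the drift either ends all trade or
creates a support and a resistance at two definite prices
(Theorem~\ref{thm:learn}).

\item \emph{The multi-skew model is the limit.} Suppose the discount rate $r$
is common and the costs lie in $[\eps,K\eps]$ with density at least
$f_0/\eps$. Start from any smooth localised perturbation under which the drift
meets $r$ only transversally. For small $\eps$, iterated best response
converges to a geometric multi-skew Brownian motion, with one
support--resistance pair for each downward crossing of $r$. Every pair has the
same explicit logarithmic width, asymptotically $\sigma\sqrt{\eps/(r-\mu)}$
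(Theorem~\ref{thm:conv}).
\end{enumerate}

Equilibrium order books have been derived before, notably by Ro\c{s}u
\cite{Rosu}, whose book can be hump-shaped, and by Gayduk and Nadtochiy
\cite{GN}, who solve a control-stopping game between consecutive trades. Those
models describe the book around the current quotes, not lasting levels in the
law of the price. We know of no earlier derivation of skew points from optimal
order placement. The treatment of a single trader uses standard tools: see
Zervos, Johnson and Alazemi \cite{ZJA} for repeated buying and selling of a
diffusion, and Hamad\`ene and Jeanblanc \cite{HJ} and Dai, Zhang and Zhu
\cite{DZZ} for the reduction of such problems to two obstacles.

\subsection{What is assumed about impact}

The link from orders to prices is a reduced form. A limit order pushes the
price at its own level, upward for a purchase and downward for a sale, and it
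is replaced when executed. The permanent pushes of \cite{M1} rest on the same
idealisation. The rule has no built-in preference for levels: it commutes with
a change of the price unit, and it turns a book with a smooth density into a
smooth drift. Stop orders exert no force in the main model.
Proposition~\ref{prop:robust} shows that the existence of a support does not
depend on that choice, or on the size of any push.

\subsection{Outline}

Section~\ref{sec:model} defines the market. Section~\ref{sec:flux} collects
the estimates on one trader's orders under an arbitrary measure-valued drift.
Section~\ref{sec:eq} shows that equilibria have levels,
Section~\ref{sec:learn} that learning produces them, and
Section~\ref{sec:conv} proves convergence to the multi-skew model.
Section~\ref{sec:box} decides exactly when the two-level model of \cite{M1} is
an equilibrium. Section~\ref{sec:disc} concludes, and Appendix~\ref{app} solves
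the individual trading problem.

\section{The model}
\label{sec:model}

\subsection{The price generated by a profile}

All levels are logarithmic prices. Functions of locally bounded variation are
taken right-continuous, and $\Delta f(x):=f(x)-f(x-)$. A \emph{profile} is a
bounded function $\Phi:\R\to\R$ of locally bounded variation; we write
$\osc\Phi:=\sup\Phi-\inf\Phi$. Fix $\mu\in\R$ and $\sigma>0$, and put
\[
\gamma:=2\mu/\sigma^2-1,\qquad \Psi(x):=\gamma x+\Phi(x).
\]
The price is $S=e^X$, where $X$ is the regular diffusion with scale density
$e^{-\Psi}$ and speed density $2\sigma^{-2}e^{\Psi}$. It does not explode,
because $\Phi$ is bounded. In terms of symmetric local times \cite{LeGall},
\begin{equation}
dX_t=\bigl(\mu-\tfrac12\sigma^2\bigr)dt+\sigma\,dW_t
+\tfrac12\int_\R d\Phi^{\rm c}(z)\,d\ell^z_t+\sum_z\beta_z\,d\ell^z_t,
\qquad \frac{1+\beta_z}{1-\beta_z}=e^{\Delta\Phi(z)},
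\label{eq:sde}
\end{equation}
where $\Phi^{\rm c}$ is the continuous part of $\Phi$. Adding a constant to
$\Phi$ does not change the process.

If $\Phi$ is smooth, $S$ is an It\^o diffusion with rate of return
$\mu+\frac12\sigma^2\Phi'(X)$. A jump of $\Phi$ is a skew point, called a
\emph{support} if it is upward and a \emph{resistance} if it is downward. The
quantity $e^{\Delta\Phi(z)}$ is the permeability of \cite{M1}. Step functions
give the geometric multi-skew Brownian motions.

\subsection{The traders}

A trader has a \emph{type} $\theta=(r,c)$ in
$\Theta:=(\max\{\mu,0\},\infty)\times(0,\infty)$. She holds zero or one unit,
buys at $e^cS$, sells at $S$ and discounts at rate $r$. A strategy is an
adapted right-continuous $\{0,1\}$-valued process $\xi$, with given $\xi_{0-}$
and finitely many jumps in bounded time. Let $\Pi_t(\xi)$ be its discounted
net cash flow on $[0,t]$, and let $T_n$ be the exit time of $X$ from $(-n,n)$.
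We call $\xi^*$ \emph{optimal} if
\[
\limsup_{n\to\infty}\E\bigl[\Pi_{T_n}(\xi)-\Pi_{T_n}(\xi^*)\bigr]\le0
\qquad\text{for every strategy }\xi .
\]
Put
\[
g(x):=e^x,\qquad R:=2r/\sigma^2,\qquad h:=2(r-\mu)/\sigma^2=R-1-\gamma>0,
\]
and for $f\in H^1_{\rm loc}(\R)$ define the distribution
$\A f:=(e^\Psi f')'-Re^\Psi f$.

\begin{proposition}[Optimal trading]
\label{prop:trade}
For every profile and type there is a unique $w\in H^1_{\rm loc}(\R)$ with
\begin{equation}
g\le w\le e^cg,\qquad \A w\ge0\ \text{ on }\{w>g\},\qquad
\A w\le0\ \text{ on }\{w<e^cg\}.
\label{eq:obstacle}
\end{equation}
It depends continuously on $\theta$, locally uniformly in $x$. Put
$u:=\log(w/g)$, $\Buy:=\{u=c\}$ and $\Sell:=\{u=0\}$.
\begin{enumerate}
\item[(i)] It is optimal to buy on reaching $\Buy$ and to sell on reaching
$\Sell$.
\item[(ii)] $\Sell$ is unbounded below.
\item[(iii)] For two types with the same $r$ and $c\le\tilde c$, one has
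$0\le\tilde u-u\le\tilde c-c$. Hence $\tilde\Buy\subset\Buy$ and
$\tilde\Sell\subset\Sell$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

We speak of \emph{buy points} and \emph{sell points}. A trader who is
indifferent is taken to trade at the first opportunity, as in~(i).

\subsection{The book and equilibrium}

A \emph{range} of type $\theta$ is a component $(a,b)$ of
$\R\setminus(\Buy\cup\Sell)$ with $a\in\Buy$ and $b\in\Sell$. From inside it
the trader buys if the price falls to $a$ and sells if it rises to $b$, so $a$
and $b$ are the levels of her limit orders. Write $\mathcal I_\theta$ for the
set of her ranges. A \emph{population} is a probability measure $\rho$ on
$\Theta$. Its \emph{book} consists of the measures
\[
\nu^{\rm buy}(E):=\int\#\{(a,b)\in\mathcal I_\theta:a\in E\}\,\rho(d\theta),
\qquad
\nu^{\rm sell}(E):=\int\#\{(a,b)\in\mathcal I_\theta:b\in E\}\,\rho(d\theta).
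\]
Ranges are longer than $c$ (Lemma~\ref{lem:range}), so the book is locally
finite whenever $\int c^{-1}d\rho<\infty$. Fix an impact coefficient
$\kappa>0$ and define the \emph{best response}
\begin{equation}
\T\Phi(x):=\kappa\,\rho\{\theta:\ a\le x<b\text{ for some }
(a,b)\in\mathcal I_\theta\}.
\label{eq:T}
\end{equation}
If the book is locally finite, $\T\Phi$ is a profile and
$d(\T\Phi)=\kappa(\nu^{\rm buy}-\nu^{\rm sell})$. On a price grid this rule
would say that the log-odds of an up-tick at a site shift in proportion to the
net buying interest there.

\begin{definition}
An \emph{equilibrium} is a profile whose book is locally finite and which
satisfies $\Phi=\T\Phi$. It is an equilibrium \emph{with trade} if
$\Phi\not\equiv0$, that is, if a positive mass of types has a range.
\end{definition}

Geometric Brownian motion, $\Phi\equiv0$, is always an equilibrium, since
nobody buys it (Lemma~\ref{lem:where}). Every translate of an equilibrium is
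an equilibrium.

\section{Trading ranges and the flux}
\label{sec:flux}

In this section $\Phi$ is an arbitrary profile.

\subsection{Three constants}

Let $\alpha_1<0<1<\alpha_2$ be the zeros of $F(p):=R-p^2-\gamma p$. The
smooth-fit solution of \cite[Lemma 3.3]{M1} reads, in logarithmic coordinates,
\[
\chi(t):=\frac{(\alpha_2-1)e^{\alpha_1t}+(1-\alpha_1)e^{\alpha_2t}}
{\alpha_2-\alpha_1}.
\]
Then $p_0:=\chi'/\chi$ solves $p_0'=F(p_0)$ with $p_0(0)=1$, and
$U(t):=\log\chi(t)-t$ is strictly convex with $U(0)=U'(0)=0$ and $U''(0)=h$.
Define positive constants $D_\theta,d_\theta,\delta_\theta$ by
\begin{equation}
U(-D_\theta)=U(d_\theta)=c,\qquad
\delta_\theta:=\log p_0(d_\theta)<\log\alpha_2 .
\label{eq:const}
\end{equation}
They are continuous in $\theta$. As $c\downarrow0$, locally uniformly in $r$,
\begin{equation}
D_\theta\sim\sqrt{2c/h}=\sigma\sqrt{c/(r-\mu)},\qquad
\delta_\theta\sim\sqrt{2hc}.
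\label{eq:asym}
\end{equation}

\subsection{The flux}

By \eqref{eq:obstacle}, $\A w$ is a Radon measure with positive part on $\Buy$
and negative part on $\Sell$. Put $p:=w'/w=1+u'$ and call $P:=e^\Phi p$ the
\emph{flux}. It has locally bounded variation, and
\begin{equation}
dP=e^\Phi F(p)\,dx+e^{-\gamma x}w^{-1}\,\A w .
\label{eq:dP}
\end{equation}
At a buy point $u$ is maximal and $P$ cannot jump down. At a sell point $u$ is
minimal and $P$ cannot jump up. Hence
\begin{equation}
\begin{aligned}
e^{\Phi(a-)}&\le P(a-)\le P(a)\le e^{\Phi(a)}, && a\in\Buy,\\
e^{\Phi(b)}&\le P(b)\le P(b-)\le e^{\Phi(b-)}, && b\in\Sell .
\end{aligned}
\label{eq:contact}
\end{equation}
Where $\Phi$ is continuous these inequalities are smooth fit. At a resistance
the second line is the counterpart of the pinning criterion
\cite[Theorem 4.3]{M1}.

\begin{lemma}[a range needs a net push]
\label{lem:range}
One has $p>0$. Every component $(s,t)$ of $\R\setminus\Sell$ has length at
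most $\osc\Phi/h$. Every range satisfies $b-a>c$ and
\begin{equation}
\Phi(b-)-\Phi(a-)\ \ge\ h(b-a)+(1+R)c .
\label{eq:push}
\end{equation}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:trade}(ii), $s$ is finite. By \eqref{eq:contact},
$P>0$ on $\Sell$, and $e^\Psi w'$ is non-decreasing on $[s,t)$. So $p>0$. The
function
\[
\Gamma(p):=F(p)/p=R/p-p-\gamma,\qquad p>0,
\]
is convex and decreasing. Using \eqref{eq:dP} and the tangent to $\Gamma$ at
$p=1$,
\begin{equation}
d\log P\ \ge\ \Gamma(p)\,dx\ \ge\ h\,dx-(1+R)\,du\qquad\text{on }(s,t).
\label{eq:logP}
\end{equation}
If $t=\infty$, this forces $p\to\infty$, although $u$ is bounded. So $t$ is
finite, and integrating over $(s,t)$ gives $h(t-s)\le\Phi(t-)-\Phi(s)$ by
\eqref{eq:contact}. Integrating over a range, on which $u$ falls from $c$ to
$0$, gives \eqref{eq:push} in the same way. Finally
$c=\int_a^b(1-p)\,dx<b-a$.
\end{proof}

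In particular a type with a buy point has a range, which starts at the last
buy point of the same component $(s,t)$.

\begin{lemma}[a purchase needs a minimal rise]
\label{lem:rise}
If a component $(s,t)$ of $\R\setminus\Sell$ contains a buy point $a$, then
\[
\Phi(a)\ge\log P(a)\ge\delta_\theta+\inf_{(s,a)}\Phi,
\qquad
\Phi(t-)\ge\delta_\theta+\inf_{(s,t)}\Phi .
\]
In particular, if $\Phi\ge0$, every range has $\Phi(a)\ge\delta_\theta$ and
$\Phi(b-)\ge\delta_\theta$.
\end{lemma}

\begin{proof}
Let $x_1$ be $a$ or $t$, and put $Y:=\log P-\inf_{(s,x_1)}\Phi$ on $[s,x_1)$.
Then $Y(s)\ge0$ and $p\le e^Y$, so $dY\ge\Gamma(e^Y)\,dx$ by \eqref{eq:logP}.
Since $\Gamma>0$ on $(0,\alpha_2)$, the function $\min\{Y,\delta_\theta\}$ is
non-decreasing.

Put $I(y):=\int_0^y(e^q-1)\Gamma(e^q)^{-1}dq$. The substitution $q=\log p_0$
gives $I(\delta_\theta)=U(d_\theta)=c$. If $Y(a-)<\delta_\theta$, then
$0\le Y<\delta_\theta$ on $(s,a)$, and there
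\[
dI(Y)\ge(e^Y-1)\,dx\ge du .
\]
This gives $c\le I(Y(a-))<c$, which is absurd. So $Y(a-)\ge\delta_\theta$,
hence $Y(x_1-)\ge\delta_\theta$, and \eqref{eq:contact} gives both claims.
\end{proof}

\begin{lemma}[widths]
\label{lem:width}
Let $(a,b)$ be a range.
\begin{enumerate}
\item[(i)] If $\Phi$ is non-decreasing on $(a,b]$, then $b-a\ge D_\theta$.
\item[(ii)] If $a\le x<b$ and $\Phi$ is non-increasing on $(x,b)$, then
$b-x\le D_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the range, $dp=F(p)\,dx+P\,d(e^{-\Phi})$. In case (i), \eqref{eq:contact}
gives $p(b-)=1$, and $dp\le F(p)\,dx$. Comparison backward from $b$ yields
$p\ge p_0(\cdot-b)$, so $c=\int_a^b(1-p)\le U(a-b)$. In case (ii),
$p(b-)\le1$ and $dp\ge F(p)\,dx$ on $(x,b)$. Hence $p\le p_0(\cdot-b)$ there,
and $c\ge u(x)\ge U(x-b)$.
\end{proof}

\subsection{The excess drift}

Define a measure $\zeta$ and two functions by
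\[
\zeta:=d(e^\Phi)-he^\Phi dx,\qquad \omega:=e^{(\gamma+2)x+u},\qquad
Q:=\omega\,(e^\Phi-P)=-\omega e^\Phi u'.
\]
Then $\A g=e^{(\gamma+1)x}\zeta$, so $\zeta$ measures the excess of the drift
over the discount rate. Since $Q=e^\Psi(g'w-gw')$,
\begin{equation}
dQ=\omega\,\zeta-g\,\A w .
\label{eq:dQ}
\end{equation}
We write $\zeta>0$ on an open set if $\zeta$ is locally bounded below there by
positive multiples of Lebesgue measure, and $\zeta<0$ if $-\zeta>0$. Part (i)
of the next lemma is the version for measures of the principle that one does
not sell at a support \cite{AS,M1} and buys nowhere else \cite{M2}.

\begin{lemma}[where trades occur]
\label{lem:where}
\leavevmode
\begin{enumerate}
\item[(i)] An open set on which $\zeta<0$ contains no buy point. An open set
on which $\zeta>0$ contains no sell point.
\item[(ii)] Let $J=(x_0,x_1)$ be bounded and $0<l\le|J|/2$. If $J$ contains no
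buy point, there are $x\in(x_0,x_0+l)$ and $y\in(x_1-l,x_1)$ with
\[
\int_{(x,y]}\omega\,d\zeta\le\frac{2c}{l}\,\sup_J\,\omega e^\Phi .
\]
If $J$ contains no sell point, the same holds with $-\zeta$ in place of
$\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At a buy point $a$ we have $Q(a-)\le0$. If $\zeta<0$ near $a$, then $Q$ is
strictly decreasing near $a$ by \eqref{eq:dQ}. So $u'>0$ just above $a$,
contradicting $u\le c$.

(ii) Since $0\le u\le c$, we can choose $x$ and $y$ with $u'(x)\le c/l$ and
$u'(y)\ge-c/l$. Now integrate $dQ\ge\omega\zeta$ over $(x,y]$.

The statements about sell points follow by reversing the signs.
\end{proof}

\begin{lemma}[sensitivity to the cost]
\label{lem:sens}
Let $\Phi\ge0$. Suppose two types with the same $r$ and costs $c<\tilde c$
have ranges $(a,b)\subset(\tilde a,\tilde b)$, and that $\zeta\ge0$ on
$(\tilde a,a)$ and $\zeta\le0$ on $(b,\tilde b)$. Then
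\[
\max\bigl\{\zeta((\tilde a,a)),\,-\zeta((b,\tilde b))\bigr\}
\le M\,\frac{\tilde c-c}{b-a},\qquad
M:=\exp\bigl(\sup\Phi+|\gamma+2|(\tilde b-\tilde a)+2\tilde c\bigr).
\]
\end{lemma}

\begin{proof}
The Wronskian
$\mathcal W:=e^\Psi(w'\tilde w-w\tilde w')=e^u\tilde\omega\,(P-\tilde P)$ is
constant on $(a,b)$, and there
$(u-\tilde u)'=\mathcal We^{-\Phi-u}/\tilde\omega$. By
Proposition~\ref{prop:trade}(iii),
\[
\mathcal W\le e^{\sup\Phi+c}\,\frac{\tilde c-c}{b-a}\,
\max_{[\tilde a,\tilde b]}\tilde\omega .
\]
On $(\tilde a,\tilde b)$ the flux $\tilde P$ is continuous and
$d\tilde Q=\tilde\omega\zeta$. By \eqref{eq:contact}, $\tilde Q(\tilde a)\ge0$
and $\tilde Q(\tilde b-)\ge0$. Whenever the intervals are non-empty,
\eqref{eq:contact} for the cheaper type therefore gives
\begin{align*}
\int_{(\tilde a,a)}\tilde\omega\,d\zeta
&\le\tilde Q(a-)\le\tilde\omega(a)\bigl(P(a)-\tilde P(a)\bigr)
=e^{-c}\mathcal W,\\
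-\int_{(b,\tilde b)}\tilde\omega\,d\zeta
&\le\tilde Q(b)\le\tilde\omega(b)\bigl(P(b-)-\tilde P(b)\bigr)=\mathcal W .
\end{align*}
Finally, $\tilde\omega$ varies on $[\tilde a,\tilde b]$ by a factor of at most
$\exp(|\gamma+2|(\tilde b-\tilde a)+\tilde c)$.
\end{proof}

\section{Equilibria have levels}
\label{sec:eq}

\subsection{The sum rule}

In equilibrium, \eqref{eq:push} says that every trader finds more buy orders
than sell orders in $[a,b)$. If the book has no atoms, this excess averages to
zero over the population. Orders must therefore coincide. The computation
resembles that of entropy production at a shock.

\begin{theorem}[Sum rule]
\label{thm:sum}
For every population $\rho$, every $\kappa>0$ and every equilibrium $\Phi$,
\begin{equation}
\boxed{\ \sum_{z}\bigl(\Delta\Phi(z)\bigr)^2\ \ge\
2\kappa\int\sum_{(a,b)\in\mathcal I_\theta}
\bigl[h(b-a)+(1+R)c\bigr]\,\rho(d\theta)\ }
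\label{eq:sum}
\end{equation}
where either side may be infinite. In particular, every equilibrium with trade
has a skew point.
\end{theorem}

\begin{proof}
Put $N:=\Phi/\kappa$, so that $0\le N\le1$ and
$dN=\nu^{\rm buy}-\nu^{\rm sell}$. For $x<y$, integration by parts gives
\begin{equation}
\int_{(x,y]}N(z-)\,(\nu^{\rm sell}-\nu^{\rm buy})(dz)
=\tfrac12\sum_{x<z\le y}(\Delta N(z))^2+\tfrac12N(x)^2-\tfrac12N(y)^2 .
\label{eq:parts}
\end{equation}
The book is locally finite, so we may evaluate the left side range by range. A
range with both ends in $(x,y]$ contributes $N(b-)-N(a-)$, which
\eqref{eq:push} bounds below. A range with only $b$ in $(x,y]$ contributes at
least $0$. A range with only $a$ in $(x,y]$ contributes at least $-1$, and the
types with such a range have mass at most $N(y)$.

Let $Z$ be the integral in \eqref{eq:sum}, and $Z(x,y)$ the same integral
restricted to ranges with both ends in $(x,y]$. We have shown that
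\begin{equation}
Z(x,y)/\kappa\le\tfrac12\sum_z(\Delta N(z))^2+\tfrac12N(x)^2+N(y).
\label{eq:local}
\end{equation}
If $Z=\infty$, let $x\to-\infty$ and $y\to\infty$; the sum of squares is then
infinite. Suppose $Z<\infty$. For each $\eta>0$, the part of $N$ contributed
by the types with $h\ge\eta$ is integrable. Hence the lower limits of $N$ at
$\pm\infty$ are at most $\rho\{h<\eta\}$, and so they are zero. Let
$x\to-\infty$ and $y\to\infty$ in \eqref{eq:local} along sequences on which
$N\to0$.
\end{proof}

By the argument of \cite[Proposition 2.5]{M1}, no equilibrium with trade
admits an equivalent martingale measure. With a common discount rate the sum
rule has a version for each range separately.

\begin{proposition}[every range ends at a level]
\label{prop:each}
Suppose all traders have the same discount rate. In equilibrium, every range
$(a,b)$ of a type with that rate satisfies
\[
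\Delta\Phi(a)-\Delta\Phi(b)\ge h(b-a)+(1+R)c .
\]
So $a$ is a support or $b$ is a resistance.
\end{proposition}

\begin{proof}
Suppose $a'\le b<b'$ for a range $(a',b')$ of cost $c'$. Then $b$ is not a
sell point for $c'$, so $c'>c$ by Proposition~\ref{prop:trade}(iii). Therefore
$a'$ is a buy point for $c$, which forces $a'\le a$. By \eqref{eq:T},
$\Phi(b)\le\Phi(a)$. Combine this with \eqref{eq:push}.
\end{proof}

\subsection{Both signs, and a minimal strength}

\begin{assumption}
\label{ass:compact}
The population is carried by a compact subset of $\Theta$. We write $\delta_*$
and $c_*$ for the minima of $\delta_\theta$ and $c$ over $\supp\rho$.
\end{assumption}

\begin{theorem}[Support and resistance]
\label{thm:both}
Under Assumption~\ref{ass:compact}, every equilibrium with trade satisfies
\[
\sup_z\Delta\Phi(z)\ge\delta_*,\qquad \inf_z\Delta\Phi(z)\le-\delta_* .
\]
In particular there is no equilibrium with trade if $\kappa<\delta_*$.
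\end{theorem}

\begin{proof}
Let $O\ne\emptyset$ be the closure of the set of endpoints of ranges of types
in $\supp\rho$. The profile is constant on each component of $\R\setminus O$
and vanishes on the unbounded ones. The function
$\bar\Phi(y):=\max\{\Phi(y-),\Phi(y)\}$ is upper semicontinuous. So
Lemmas~\ref{lem:range} and~\ref{lem:rise} give a constant $l_0$ such that
\begin{equation}
\bar\Phi(y)\ge\delta_*+\inf_{|x-y|\le l_0}\Phi(x),\qquad y\in O .
\label{eq:O}
\end{equation}
If $O$ has a least point $y$, then $\Phi(y-)=0$, and \eqref{eq:O} gives
$\Delta\Phi(y)\ge\delta_*$.

Otherwise put $m:=\liminf_{x\to-\infty}\Phi(x)$ and fix $0<\eta<\delta_*/2$.
Choose $y_0\in O$ with $\Phi>m-\eta$ on $(-\infty,y_0+l_0]$, and then a
continuity point $x<y_0$ with $\Phi(x)<m+\eta$. By \eqref{eq:O}, $x\notin O$.
The first point $y$ of $O$ above $x$ has $\Phi(y-)=\Phi(x)$ and
$\bar\Phi(y)\ge\delta_*+m-\eta$. Hence $\Delta\Phi(y)\ge\delta_*-2\eta$.

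The same argument at $+\infty$ gives the downward jumps.
\end{proof}

The existence of a support needs only the sign of the impact. The next
statement makes no use of \eqref{eq:T}. It allows stop orders and market
orders to move the price, with any weights, and it allows arbitrary downward
pushes.

\begin{proposition}[any impact rule]
\label{prop:robust}
Let Assumption~\ref{ass:compact} hold. Let $\Phi$ be a profile such that the
closed support of the measure $(d\Phi)^+$ has a least point $L$ and lies in
the closure of the set of buy points of types in $\supp\rho$. Then
$\Delta\Phi(L)\ge\delta_*$.
\end{proposition}

\begin{proof}
Take buy points $a_j\to L$. By Lemma~\ref{lem:rise},
$(d\Phi)^+((-\infty,a_j])\ge\delta_*$. Letting $j\to\infty$ gives
$(d\Phi)^+(\{L\})\ge\delta_*$.
\end{proof}

\section{Learning builds levels}
\label{sec:learn}

Suppose that in round $n$ a fraction $\lambda_n$ of the book is replaced by
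orders that are optimal for the current price process:
\begin{equation}
\Phi_{n+1}=(1-\lambda_n)\Phi_n+\lambda_n\T\Phi_n,\qquad
0<\lambda_n\le1,\quad\sum_n\lambda_n=\infty .
\label{eq:learn}
\end{equation}
This includes iterated best response, $\lambda_n=1$, and fictitious play,
$\lambda_n=1/(n+2)$. Call $\Phi_0$ \emph{localised} if $d\Phi_0$ has compact
support.

\begin{theorem}[Dichotomy]
\label{thm:learn}
Let Assumption~\ref{ass:compact} hold and let $\Phi_0$ be any localised
profile. Then exactly one of the following occurs.
\begin{enumerate}
\item[(a)] $\T\Phi_n=0$ for all large $n$, and $\Phi_n\to0$ uniformly.
\item[(b)] There are levels $L$ and $H\ge L+c_*$ such that $\Phi_n(x)\to0$ for
$x\notin[L,H]$, while
\[
\liminf_{n\to\infty}\Phi_n(x)\ge\delta_*\qquad
\text{for }x\in(L,L+c_*)\cup(H-c_*,H).
\]
\end{enumerate}
In case (b) the sequence is relatively compact in $L^1_{\rm loc}$, and every
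limit point is a profile with $\Delta\Phi(L)\ge\delta_*$ and
$\Delta\Phi(H)\le-\delta_*$.
\end{theorem}

\begin{proof}
Put $\pi_{k,n}:=\prod_{k\le j<n}(1-\lambda_j)$, which tends to $0$ as
$n\to\infty$ for every $k$. Adding a constant $C$ to $\Phi_0$ adds
$\pi_{0,n}C$ to $\Phi_n$, so we may assume $\Phi_0\ge0$. Buy points lie in
$\supp d\Phi_n$ by Lemma~\ref{lem:where}(i), and ranges have bounded length.
By induction, $\Phi_n-\pi_{0,n}\Phi_0$ has compact support. Hence
\[
E_n:=\bigl\{x:\max\{\Phi_n(x-),\Phi_n(x)\}\ge\delta_*\bigr\}
\]
is compact for large $n$. We consider only such $n$, and let $I_n$ be the
convex hull of $E_n$.

\emph{The hulls decrease.} By Lemma~\ref{lem:rise}, all endpoints of ranges in
round $n$ lie in $E_n$. So $\T\Phi_n=0$ and $\Phi_{n+1}\le\Phi_n$ off $I_n$,
which gives $I_{n+1}\subset I_n$.

If $\T\Phi_n=0$ for all large $n$, we are in case (a). Otherwise every $I_n$
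contains a range, so $I_n=[L_n,H_n]$ decreases to an interval $[L,H]$ of
length at least $c_*$. If $x\notin I_k$, then
$\Phi_n(x)=\pi_{k,n}\Phi_k(x)\to0$.

\emph{The edges become jumps.} Let $L<x<L+c_*$ and choose $k$ with
$x<L_k+c_*$. From round $k$ on, every range starts at or above $L_k$ and is
longer than $c_*$, so no limit sell order is placed at or below $x$. Therefore
$\Phi_n-\pi_{k,n}\Phi_k$ is non-decreasing on $(-\infty,x]$. Since
$L_n\in E_n$ and $L_n<x$,
\[
\Phi_n(x)\ge\delta_*-\pi_{k,n}\sup\Phi_k .
\]
The argument at $H$ is symmetric.

Finally, for $n\ge k$ the total variation of $\T\Phi_n$ is at most
$2\kappa|I_k|/c_*$. So the $\Phi_n$ have uniformly bounded variation, and
Helly's theorem gives the last assertion.
\end{proof}

Case (a) occurs, for instance, if $\osc\Phi_0<\delta_*$. The next result shows
that case (b) occurs from smooth initial data, and that equilibria with trade
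exist.

\begin{proposition}[Survival]
\label{prop:survive}
Let Assumption~\ref{ass:compact} hold. Let $L\le L'<H'\le H$, and put $l:=H-L$
and $l':=H'-L'$. Suppose that every type in $\supp\rho$ satisfies
\begin{equation}
l\le D_\theta,\qquad
2e^{2|\gamma+2|l+c}\,(hl+c/l')<1-e^{-\kappa}.
\label{eq:survive}
\end{equation}
Let $\mathcal K$ be the convex set of profiles with
$\kappa\one_{[L',H')}\le\Phi\le\kappa\one_{[L,H)}$ that are non-decreasing on
$(-\infty,H')$ and non-increasing on $[L',\infty)$. Then
$\T\mathcal K\subset\mathcal K$. Hence case (b) holds for every
$\Phi_0\in\mathcal K$, and if $l'=l$ then $\kappa\one_{[L,H)}$ is an
equilibrium.
\end{proposition}

\begin{proof}
Let $\Phi\in\mathcal K$ and $J:=(L-l',H')$, so that $|J|\le2l$. If $J$
contained no buy point, Lemma~\ref{lem:where}(ii) with length $l'$ would give
\[
(e^\kappa-1)\inf_J\omega-2lhe^\kappa\sup_J\omega
\le(2c/l')\,e^\kappa\sup_J\omega ,
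\]
contrary to \eqref{eq:survive}. So every type has a range. Any range has
$a\in[L,L']$ by Lemma~\ref{lem:where}(i) and $b\le H$ by
Lemma~\ref{lem:rise}. If $b<H'$, Lemma~\ref{lem:width}(i) gives
$l>b-a\ge D_\theta$, which is excluded. Thus each type has exactly one range,
and it lies between $(L',H')$ and $(L,H)$. This gives $\T\Phi\in\mathcal K$.
\end{proof}

\begin{remark}[weak impact is enough]
\label{rem:weak}
Fix $\kappa>0$, $K>1$ and a compact interval of admissible discount rates. Let
$\rho$ be any population with these rates and with costs in $[\eps,K\eps]$.
Take $l=\min D_\theta$ and $l/2\le l'\le l$. By \eqref{eq:asym}, the left side
of the second inequality in \eqref{eq:survive} is $O(\sqrt\eps)$. So the
proposition applies for all small $\eps$, however small $\kappa$ is.
\end{remark}

\section{Convergence to multi-skew Brownian motion}
\label{sec:conv}

Theorem~\ref{thm:learn} does not describe the limit between $L$ and $H$. For a
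common discount rate and small costs we now determine it completely. All
orders collapse onto finitely many prices, although the population has no
atoms.

\begin{theorem}[Convergence]
\label{thm:conv}
Fix $r>\max\{\mu,0\}$, $\kappa>0$, $K>1$ and $f_0>0$. Let $\Phi_0\in C^2(\R)$
be localised, and suppose that the rate of return
$\mu+\frac12\sigma^2\Phi_0'$ has non-zero derivative wherever it equals $r$.
Let $x_1<\dots<x_k$ be the points at which it crosses $r$ downward. For every
$\eta>0$ there is $\eps_0>0$ with the following property.

Let $0<\eps<\eps_0$. Let all traders discount at rate $r$, and let their costs
be distributed on $[\eps,K\eps]$ with density at least $f_0/\eps$. Then the
iterates $\Phi_{n+1}=\T\Phi_n$ converge to an equilibrium
\[
\Phi_\infty=\kappa\sum_{i=1}^k\one_{[L^i,H^i)},\qquad
[L^i,H^i]\subset[x_i-\eta,x_i+\eta],\qquad
\boxed{\ H^i-L^i=D_{(r,\eps)}\ }
\]
in which the intervals $[L^i,H^i]$ are disjoint. More precisely, there is a
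constant $C$ such that, for $n\ge1$, $\Phi_n=\Phi_\infty$ at all points whose
distance from these $2k$ levels exceeds $C2^{-n/2}$.
\end{theorem}

By \eqref{eq:sde}, the limit is a geometric multi-skew Brownian motion with
skew coefficients $\pm\tanh(\kappa/2)$. For $k=1$ it is the model of
\cite{M1}. By Sard's theorem, a given $\Phi_0$ satisfies the transversality
hypothesis for almost every $r$.

\begin{proof}
If $k=0$ then $\zeta<0$ everywhere and $\Phi_1=0$. So let $k\ge1$, and
normalise $\Phi_0\ge0$. Put $D:=D_{(r,\eps)}$ and
$M_0:=2\exp\max\{\kappa,\sup\Phi_0\}$.

We may shrink $\eta$ so that the windows $V_i:=[x_i-2\eta,x_i+2\eta]$ are
disjoint, $\Phi_0''<0$ and $|\Phi_0'-h|\le h/4$ on them, and
\begin{equation}
16\eta he^\kappa\le e^\kappa-1,\qquad 4\eta M_0h\le\kappa f_0 .
\label{eq:eta}
\end{equation}
Shrinking $\eta$ further and taking $\eps$ small, we also arrange that $\omega$
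and $\omega e^{\Phi_0}$ vary by a factor of at most $2$ on each window, and
that $M\le M_0$ in Lemma~\ref{lem:sens} for ranges inside a window. By
\eqref{eq:asym} we may assume
\begin{equation}
D\le\min\bigl\{\eta,\,2\sqrt{\eps/h}\bigr\},\qquad
\Lambda:=\frac{\kappa f_0D}{\eps M_0}\ge4 .
\label{eq:eps}
\end{equation}
No smallness condition on $\eps$ below depends on the round.

\smallskip
\emph{Step 1: two observations.}
Suppose that $\zeta>0$ in the interiors of $k$ disjoint compact intervals,
called blocks, and $\zeta<0$ off their union. A block may be a single point.
Suppose also that every type has a buy point in each block and a sell point in
the gap above each block. By Lemma~\ref{lem:where}(i), each type then has
exactly one range $(a(c),b(c))$ for each block. It starts at the last buy
point in the block and ends at or above the top of the block. By
Proposition~\ref{prop:trade}(iii), $a(c)$ is non-increasing and $b(c)$ is
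non-decreasing. These ranges contribute to $\T\Phi$ a \emph{bump} with corners
\begin{equation}
L=a(K\eps)\ \le\ L'=a(\eps)\ <\ H'=b(\eps)\ \le\ H=b(K\eps).
\label{eq:corners}
\end{equation}
By this we mean a function that vanishes off $[L,H)$, equals $\kappa$ on
$[L',H')$, and is monotone on each side of that plateau.

Second, if a monotone function of $c\in[\eps,K\eps]$ has Lipschitz constant
$C_1$, then the image of $\kappa\rho$ under it dominates
\begin{equation}
\frac{\kappa f_0}{\eps C_1}\,dx
\label{eq:image}
\end{equation}
on the interval of its values.

Call a profile \emph{$A$-steep} if it is a sum of $k$ bumps, where the $i$th
has its corners in $[x_i-\eta,x_i+\eta]$ and satisfies
\[
H'-L'\ge D,\qquad d\Phi\ge A\,dx\ \text{ on }(L,L').
\]

\smallskip
\emph{Step 2: $\Phi_1$ is $2h$-steep.}
For $\Phi_0$ we have $\zeta=e^{\Phi_0}(\Phi_0'-h)\,dx$. The blocks are the
components of $\{\Phi_0'\ge h\}$, and their tops are the $x_i$. Apply
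Lemma~\ref{lem:where}(ii) with $l=\eta/3$. For small $\eps$ it gives every type
a buy point in $(x_i-\eta,x_i)$ and a sell point in $(x_i,x_i+\eta)$. So
Step~1 applies, with $x_i-\eta<a(c)\le x_i\le b(c)<x_i+\eta$.

Fix $c$ and put $v:=\Phi_0'(a)-h\in[0,h/4]$. Since $\Phi_0$ is continuous,
$Q(a)=0$. Since $\Phi_0'$ decreases on the window, \eqref{eq:dQ} gives
$-u'(x)\le2v(x-a)$ on the range. Integrating,
\begin{equation}
\eps\le c\le v\,(b-a)^2 .
\label{eq:first}
\end{equation}
Hence $b-a\ge2\sqrt{\eps/h}\ge D$. For $\tilde c>c$ we have $\zeta\ge v\,dx$ on
$(a(\tilde c),a(c))$. So Lemma~\ref{lem:sens} and \eqref{eq:first} give
\[
a(c)-a(\tilde c)\le\frac{M_0(\tilde c-c)}{v(b-a)}
\le\frac{2\eta M_0}{\eps}\,(\tilde c-c).
\]
By \eqref{eq:image} and \eqref{eq:eta}, $\Phi_1$ is $2h$-steep.

\smallskip
\emph{Step 3: every type trades at every bump.}
Let $\Phi$ be $A$-steep with $A\ge2h$, and fix one of its bumps. Then
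$\zeta\ge(A-h)\,dx$ on $(L,L')$, and $\zeta\le-h\,dx$ off the union of the
intervals $[L,L']$. We take these intervals as blocks.

Suppose some type had no buy point in $J:=(L-D,L'+D)\subset V_i$.
Lemma~\ref{lem:where}(ii) with $l=D$, divided by $\sup_J\omega$, would give
\[
\tfrac14(e^\kappa-1)\le\tfrac12(e^\kappa-1)-4\eta he^\kappa
\le2K\eps e^\kappa/D .
\]
This is false for small $\eps$, because $\eps/D\to0$. The same lemma with
$l=\eta/3$ gives every type a sell point in $(x_i+\eta,x_i+2\eta)$. So Step~1
applies. Moreover $\Phi(b-)>0$ by Lemma~\ref{lem:rise}, and therefore
\begin{equation}
L\le a(c)\le L'\le b(c)\le H .
\label{eq:inside}
\end{equation}

Now consider the cheapest type. If $b(\eps)<H'$, then $b(\eps)-a(\eps)\ge D$
by Lemma~\ref{lem:width}(i). If $b(\eps)\ge H'$, the same inequality holds
because $H'-L'\ge D$. Together with Lemma~\ref{lem:width}(ii), this yields
\begin{equation}
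a(\eps)+D\ \le\ b(\eps)\ \le\ L'+D\ \le\ H'.
\label{eq:plateau}
\end{equation}
In particular all these ranges have length at least $D$.

\smallskip
\emph{Step 4: the buy orders collapse.}
In the setting of Step~3, Lemma~\ref{lem:sens} shows that $a(\cdot)$ has
Lipschitz constant $M_0/(D(A-h))$. By \eqref{eq:image}, \eqref{eq:inside} and
\eqref{eq:plateau}, $\T\Phi$ is $\Lambda(A-h)$-steep, and
$\Lambda(A-h)\ge2A$. By induction $\Phi_n$ is $2^nh$-steep for all $n\ge1$.

Write $L_n,L_n',H_n',H_n$ for the corners \eqref{eq:corners} of its $i$th
bump. The intervals $[L_n,L_n']$ are nested and have length at most
$\kappa/(2^nh)$, so they shrink to a point $L^i$. Put $H^i:=L^i+D$. By
\eqref{eq:plateau}, $H_n'$ is non-increasing and
\begin{equation}
H^i\le H'_{n+1}\le L_n'+D\le H^i+\kappa/(2^nh).
\label{eq:top}
\end{equation}

\smallskip
\emph{Step 5: the sell orders collapse.}
Fix $m\ge2$. Suppose that $n\ge m$ and $-d\Phi_n\ge B\,dx$ on the possibly
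empty interval $(H_m',H_n)$. This holds for $n=m$ with $B=0$. Then
$-\zeta\ge(B+h)\,dx$ on that interval, and $\zeta\le0$ on $(L_n',H_n)$. By
Lemma~\ref{lem:sens}, the function $c\mapsto\max\{b(c),H_m'\}$ has Lipschitz
constant $M_0/(D(B+h))$. Its least value is $H_m'$, because
$H'_{n+1}\le H_m'$. By \eqref{eq:image},
\[
-d\Phi_{n+1}\ge\Lambda(B+h)\,dx\qquad\text{on }(H_m',H_{n+1}).
\]
So for $n>m$ we may take $B=4^{n-m}h$, which gives
$H_n\le H_m'+\kappa/(4^{n-m}h)$. Choosing $m=\lceil n/2\rceil$ and using
\eqref{eq:top}, we obtain
\[
H^i\le H_n'\le H_n\le H^i+C2^{-n/2}.
\]
With Step~4, this is the asserted convergence.

\smallskip
\emph{Step 6: the limit is an equilibrium.}
The profile $\Phi_\infty$ is $2h$-steep, with $L=L'$ and $H=H'=L+D$ for each
bump. By \eqref{eq:inside} and \eqref{eq:plateau}, every type has $a(c)=L$ and
$H\le b(\eps)\le b(c)\le H$. Hence $\T\Phi_\infty=\Phi_\infty$.
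\end{proof}

\section{The two-level equilibria}
\label{sec:box}

We finally decide, for an arbitrary population, when the model of \cite{M1}
reproduces itself. For $l>0$ put
\[
\varpi_\theta(l):=
\frac{(\alpha_2-\alpha_1)e^{l-c}+\alpha_1e^{\alpha_2l}-\alpha_2e^{\alpha_1l}}
{e^{\alpha_2l}-e^{\alpha_1l}} .
\]
This is the logarithmic derivative at $0$ of the combination of
$e^{\alpha_1x}$ and $e^{\alpha_2x}$ that equals $e^c$ at $0$ and $e^l$ at $l$.

\begin{theorem}[Criterion]
\label{thm:box}
Consider the geometric multi-skew Brownian motion with coefficients
$\beta_L\in(0,1)$ at $L$ and $\beta_H\in(-1,0)$ at $H=L+l$. Put
$\pi:=(1+\beta_L)/(1-\beta_L)$ and
\[
\Theta_1:=\bigl\{\theta:\ \pi\,\varpi_\theta(\min\{l,D_\theta\})
\ge e^{\delta_\theta}\bigr\}.
\]
This process is the price of an equilibrium if and only if
\[
\beta_H=-\beta_L,\qquad \kappa\,\rho(\Theta_1)=\log\pi,\qquad
l\le D_\theta\ \text{ for $\rho$-almost every }\theta\in\Theta_1 .
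\]
\end{theorem}

\begin{proof}
Take $L=0$. By Lemma~\ref{lem:where}(i) the only possible buy point is $0$. So
the book is finite, and $\T\Phi$ vanishes on $(-\infty,0)$ and tends to $0$ at
$+\infty$. An equilibrium must therefore have $\beta_H=-\beta_L$ and
$\Phi=(\log\pi)\one_{[0,l)}$. For this profile it suffices to show that type
$\theta$ has a range exactly when $\theta\in\Theta_1$, and that the range is
then $(0,\min\{l,D_\theta\})$.

Let $(0,b)$ be a range. Lemma~\ref{lem:rise} gives $b\le l$, and
Lemma~\ref{lem:width} then gives $b=\min\{l,D_\theta\}$. Lemma~\ref{lem:rise}
also gives $\pi\varpi_\theta(b)=P(0)\ge e^{\delta_\theta}$.

Conversely, let $\theta\in\Theta_1$ and $b:=\min\{l,D_\theta\}$. Define $w:=g$
off $(-d_\theta,b)$ and $w:=e^{-d_\theta}\chi(\cdot+d_\theta)$ on
$(-d_\theta,0]$. On $[0,b]$ let $w$ be the combination that defines
$\varpi_\theta(b)$. Then $u$ increases from $0$ to $c$ on $[-d_\theta,0]$.
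Since $U(-b)\le c$, we have $w\ge e^b\chi(\cdot-b)$ on $[0,b]$. Hence
$p(b-)\le1$, with equality if $b=D_\theta$. As $p(0)>0$ and $p'=F(p)$, the
function $p$ is increasing on $(0,b)$. So $p<1$ there, and $u$ decreases from
$c$ to $0$.

It remains to check the signs of $\A w$. The flux is continuous at
$-d_\theta$, and its jump at $0$ is non-negative because $\theta\in\Theta_1$.
It is continuous at $b$ if $b<l$. If $b=l$ it jumps down, since
$P(l-)\ge P(0)>1=P(l)$. Finally $\A g\le0$ off $0$. So $w$ solves
\eqref{eq:obstacle}, and its only range is $(0,b)$.
\end{proof}

When the whole population of Theorem~\ref{thm:conv} trades, the criterion
allows no width above $D_{(r,\eps)}$. Narrower equilibria exist, by
Proposition~\ref{prop:survive}. The dynamics of Theorem~\ref{thm:conv} thus
select the widest one. In it the cheapest trader has smooth fit at the
resistance, and every other trader is pinned there as in regime~C of
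\cite{M1}.

\section{Conclusion}
\label{sec:disc}

In a market where replenished limit orders push the price, support and
resistance need not be postulated. No distribution of costs and discount rates
sustains trade with a locally finite book and no skew points
(Theorem~\ref{thm:sum}). For types in a compact set, learning from a localised
perturbation creates both kinds of level unless trade stops
(Theorem~\ref{thm:learn}). Under the hypotheses of Theorem~\ref{thm:conv} it
creates nothing else, and the price becomes a multi-skew Brownian motion.

\paragraph{Where the levels lie.}
The model is invariant under translation, so equilibrium cannot determine the
position of a level. In Theorem~\ref{thm:conv} the positions are inherited
from an initial anomaly that has itself disappeared after one round. The
strength of the levels is set by the impact coefficient. Their spacing is set
by the lowest cost in the market and does not depend on the impact.

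\paragraph{What is not proved.}
In Theorem~\ref{thm:learn} we do not show that the whole sequence converges
between the two levels, or that its limit points are equilibria. Full
convergence is proved only for iterated best response with a common discount
rate and small costs. We have not classified all equilibria.

\paragraph{Depletion.}
Permanent replenishment keeps the price Markov. If executed orders were
replaced only gradually, levels could be worn down and broken, and the book
would become part of the state. That seems the natural setting in which to
derive the role reversal assumed in \cite{MJ,HJL}.

\appendix

\section{Proof of Proposition~\ref{prop:trade}}
\label{app}

\emph{Step 1: an increasing solution.}
Let $\Gamma(p)=R/p-p-\gamma$. The equation $z'=\Gamma(e^{z-\Phi})$ leaves the
interval $\log\alpha_2+[\inf\Phi,\sup\Phi]$ forward invariant. Starting at $-n$
and passing to a subsequential limit gives a solution on $\R$ with values in
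that interval. Put $q:=e^{z-\Phi}$ and $\psi(x):=\exp\int_0^xq$. Then
$\A\psi=0$. By convexity $\Gamma(q)\ge\Gamma'(\alpha_2)(q-\alpha_2)$, where
$\Gamma'(\alpha_2)<0$, and $\int_x^y\Gamma(q)\le\osc\Phi$. So
$\int_x^y(q-\alpha_2)$ is bounded below, uniformly over $x<y$. Since
$\alpha_2>1$,
\begin{equation}
\psi/g\to0\ \text{ at }-\infty,\qquad \psi/g\to\infty\ \text{ at }+\infty .
\label{eq:psi}
\end{equation}

\emph{Step 2: a maximum principle.}
Let $f\in H^1_{\rm loc}$ satisfy $f\le Cg$, and $\A f\ge0$ on $\{f>0\}$. We
claim that $f\le0$. For $\eta>0$ put $f_\eta:=f-\eta(1+\psi)$. By
\eqref{eq:psi}, $f_\eta^+$ has compact support inside $\{f>0\}$, where
$\A f_\eta\ge0$. Testing against $f_\eta^+$ gives
\[
\int e^\Psi\bigl(|(f_\eta^+)'|^2+R(f_\eta^+)^2\bigr)dx\le0 .
\]
So $f_\eta\le0$, and the claim follows as $\eta\downarrow0$.

\smallskip
\emph{Step 3: existence and comparison.}
Minimise $\int_{-n}^ne^\Psi(f'^2+Rf^2)$ over $f\in H^1(-n,n)$ with
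$g\le f\le e^cg$. The minimiser $w_n$ satisfies \eqref{eq:obstacle} on
$(-n,n)$. Use the competitor $w_n+\phi^2(g-w_n)$ in its variational inequality,
with $0\le\phi\le1$ a smooth cut-off. This gives local $H^1$ bounds that are
independent of $n$ and locally uniform in $\theta$. A subsequence converges
weakly in $H^1_{\rm loc}$ and locally uniformly, and its limit solves
\eqref{eq:obstacle}.

Let $w$ and $\tilde w$ be solutions for the same $r$ and $c\le\tilde c$. By
\eqref{eq:obstacle}, Step~2 applies to both $w-\tilde w$ and
$e^{-\tilde c}\tilde w-e^{-c}w$. This proves (iii), and uniqueness when
$c=\tilde c$. Uniqueness and the local bounds give continuity in $\theta$, and
with it the measurability needed to define the book.

If $\Sell$ missed a half-line $(-\infty,x_0)$, Step~2 would apply to
$(w-C\psi)\one_{(-\infty,x_0]}$ with $C=w(x_0)/\psi(x_0)$. Then $g\le C\psi$
near $-\infty$, contrary to \eqref{eq:psi}. This proves (ii).

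\smallskip
\emph{Step 4: verification.}
Since $\A w$ is a Radon measure, $w$ is locally a difference of convex
functions in natural scale. The It\^o--Tanaka formula gives
\[
G_t:=e^{-rt}w(X_t)=G_0+\mathcal M_t+K^+_t-K^-_t .
\]
Here $\mathcal M$ is a local martingale, and the continuous non-decreasing
processes $K^+$ and $K^-$ grow only while $X$ is in $\Buy$ and in $\Sell$
respectively. A purchase costs at least $w(X)$, and a sale yields at most
$w(X)$. So integration by parts gives, for every strategy,
\[
\Pi_t(\xi)+\xi_tG_t\ \le\ \xi_{0-}G_0+\int_0^t\xi_{s-}\,dG_s
\ \le\ \xi_{0-}G_0+\int_0^t\xi_{s-}\,d\mathcal M_s+K_t^+ .
\]
The rule $\xi^*$ of (i) is a strategy, because $\Buy$ and $\Sell$ are closed
and disjoint, and for it both inequalities are equalities. Up to $T_n$ the
martingale is square integrable and $K^\pm$ are integrable. Hence, for
$n>|X_0|$,
\[
\E\bigl[\Pi_{T_n}(\xi)-\Pi_{T_n}(\xi^*)\bigr]\le\E[G_{T_n}]
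\le e^c\bigl(e^{-n}+e^n\psi(X_0)/\psi(n)\bigr),
\]
which tends to $0$ by \eqref{eq:psi}. \qed

\end{document}
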